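# SELECTING GAUSSIAN CONCENTRATION GRAPHS OF BOUNDED DEGENERACY: A SHARP SAMPLE SIZE WHEN THE HUB DEGREE DOMINATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the $p$-variate normal distributions whose concentration graph has degeneracy at most $\delta$ and maximum degree at most $d\ge\delta$, and whose nonzero partial correlations are at least $\kappa$ in absolute value. The eigenvalues are unrestricted. No vertex can then have more than $D=\min\{d,\lfloor\delta/\kappa^2\rfloor\}$ neighbors. We show that the minimax sample size $n^*$ for recovering the graph with error probability $\alpha\le 1/4$ is $(1+o(1))D$ whenever $p\ge D^3$ and $(\kappa^{-2}+\delta)\log(p/\alpha)=o(D)$. We also find the order of the second term in two regimes. Suppose that $d\le(1-\varepsilon)\delta/\kappa^2$ and that $\delta$, $1/\kappa$ and $\log p/\log d$ exceed a constant depending on $\varepsilon$. Then $n^*-d$ has order $\kappa^{-2}\log(p/\alpha)$ if $\delta\kappa^2\le1$, and order $\delta\log p/\log\delta$ if $\delta\kappa^2\ge\delta^\varepsilon$ and $\alpha\ge1/p$. The upper bounds come from an exhaustive search of a finite-sample confidence region. The lower bounds come from embedding a dense regression in a sparse graph.

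*Key words and phrases.* Concentration graphs, degeneracy, hubs, minimax sample size, sharp threshold.

## 1. INTRODUCTION

Let $Y\sim\mathcal N_p(\mu,\Sigma)$, with nonsingular $\Sigma$ and concentration matrix $\Sigma^{-1}\equiv\{\sigma^{ij}\}$. The *concentration graph* $G(\Sigma)$ on $V\equiv\{1,\dots,p\}$ joins $i$ and $j$ when the partial correlation

$$\rho^{ij}\equiv-\sigma^{ij}/\sqrt{\sigma^{ii}\sigma^{jj}}$$

is nonzero (Dempster [1]). We wish to recover this graph from $n+1$ independent observations, given that $|\rho^{ij}|\ge\kappa$ on every edge.

The SIN procedure of Drton and Perlman [2] tests all partial correlations simultaneously. Up to a normal approximation, it errs with probability at most $\alpha$ once

$$n\ge p+C\kappa^{-2}\log(p/\alpha);\tag{1.1}$$

see [2, (2.19)–(2.22)]. The term $p$ pays for conditioning on all the remaining variables. We ask what replaces it when the graph is sparse but may contain *hubs*, that is, vertices of large degree.

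Without assumptions on the eigenvalues of $\Sigma$, the standard measure of sparsity has been the maximum degree $d$. Misra, Vuffray and Lokhov [6] show that $O(d\kappa^{-2}\log p)$ observations suffice. Wang, Wainwright and Ramchandran [11] give lower bounds of orders $\kappa^{-2}\log p$ and $d\log(p/d)/\log(2+d\kappa)$. Kelner, Koehler, Meka and Moitra [4] attain the first of these for attractive models, and Shen, Wu, Majid and Moitra [8] describe the general gap as open. Penalized estimators designed for hubs are proposed by Tan et al. [9]. For Ising models, Tandon and Ravikumar [10] recover the edges at a hub from their other endpoints.

We measure sparsity by degeneracy. A graph is *$\delta$-degenerate* if each of its subgraphs has a vertex of degree at most $\delta$. For integers $1\le\delta\le d\le p-1$ and for $0<\kappa<1$, let $\mathcal M\equiv\mathcal M(p,\delta,d,\kappa)$ be the set of all $\Sigma$ such that $G(\Sigma)$ is $\delta$-degenerate, has maximum degree at most $d$, and has $|\rho^{ij}|\ge\kappa$ on its edges. The choice $d=p-1$ imposes no degree bound. For $0<\alpha\le1/4$, let $n^*$ be the least $n$ for which some procedure $\hat G$ satisfies

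$$\Pr\nolimits_{\mu,\Sigma}[\hat G=G(\Sigma)]\ge1-\alpha\qquad\text{for all }\mu\text{ and all }\Sigma\in\mathcal M.\tag{1.2}$$

Every degree occurring in $\mathcal M$ is at most

$$D\equiv\min\{d,\lfloor\delta/\kappa^2\rfloor\}.\tag{1.3}$$

Indeed, a $\delta$-degenerate graph is $(\delta+1)$-colorable, so the neighbors of $i$ fall into at most $\delta$ independent sets. For such a set $I$, the standardized concentration matrix on $I\cup\{i\}$ has determinant $1-\sum_{l\in I}(\rho^{il})^2>0$. Hence $|I|<\kappa^{-2}$.

One might hope that far fewer than $D$ observations are needed. On a known $\delta$-degenerate graph, the maximum likelihood estimate exists with $\delta+1$ centered observations (Gross and Sullivant [3, Thm. 3.7]). Our main result is that for model selection $D$ is the exact threshold:

$$n^*=(1+o(1))D\qquad\text{if }p\ge D^3\text{ and }(\kappa^{-2}+\delta)\log(p/\alpha)=o(D).\tag{1.4}$$

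In this range, and with no degree bound, the threshold is $\delta/\kappa^2$. It has constant one and no logarithmic factor.

We also obtain the analogue of (1.1), with a matching lower bound for both terms. Suppose that $d\le(1-\varepsilon)\delta/\kappa^2$, that $\delta\le\kappa^{-2}$, and that $\delta$, $1/\kappa$ and $\log p/\log d$ exceed a constant depending on $\varepsilon$. Then

$$n^*=d+\Theta_\varepsilon\big(\kappa^{-2}\log(p/\alpha)\big).\tag{1.5}$$

Section 2 constructs the selection procedure and bounds its sample size for all parameter values. Section 3 gives a family of hard examples. Section 4 derives (1.4), (1.5) and a companion result for stronger edges. Prior information about edges is treated in Section 5, and Section 6 states what remains open. Throughout, $C,C_0,C_1,\dots$ are absolute constants, $|\cdot|$ applied to a vector is the Euclidean norm, and $L\equiv\log(p/\alpha)$.

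## 2. METHODOLOGY

An orthogonal transformation of the sample removes $\mu$ and leaves an $n\times p$ matrix $X$ with independent $\mathcal N_p(0,\Sigma)$ rows. Write $X_l$ for its $l$-th column and $\langle X_S\rangle$ for the span of the columns indexed by $S$. We discard the null event on which some set of at most $n$ columns is linearly dependent. Put

$$\tau_i=(\sigma^{ii})^{-1/2},\qquad \beta^i_l=\rho^{il}\tau_i/\tau_l,\qquad e_i=X_i-\sum_{l\ne i}\beta^i_lX_l.\tag{2.1}$$

Then $e_i\sim\mathcal N_n(0,\tau_i^2I)$, independently of $X_{V\setminus\{i\}}$. We use the Chernoff bounds

$$\Pr[\chi^2_m\le tm]\le(et)^{m/2},\qquad\Pr[\chi^2_m\ge x]\le2^{m/2}e^{-x/4}.\tag{2.2}$$

For a positive definite matrix $\Gamma$, write $\|u\|_\Gamma^2=u^t\Gamma u$ and $\gamma_l=\{(\Gamma^{-1})_{ll}\}^{-1/2}$. The Cauchy–Schwarz inequality gives

$$\|u\|_\Gamma\ge\gamma_l|u_l|.\tag{2.3}$$

The procedure has an integer tuning parameter $K\ge K_0$, where $K_0\ge6^4$ is a large absolute constant. Set

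$$q=\min\{4\delta,p\},\qquad\nu=\Big\lfloor\frac{n-D}2\Big\rfloor,\qquad T=\Big\lceil C_1\Big(q+\frac{q\log p+L}{\log K}\Big)\Big\rceil,$$

and assume that

$$\nu\ge\max\{T,\;K^{16}L/\kappa^2\}.\tag{2.4}$$

The constants $C_1$ and $K_0$ are fixed, in that order, in the proof of Lemma 2.3.

As in [6], two candidate neighborhoods will be compared through the regression on their union. A union bound over all rivals at precision $\kappa$ would be too costly. We therefore first show that the rivals which are hard to detect lie in a short list computable from the data.

The underlying idea, that short vectors with large nonzero coordinates have few sign patterns, goes back to the perceptron bound [7]. Here the scales $\gamma_l$ that define "large" are unknown. We deal with this by multiplicative weights, in the manner of Littlestone and Warmuth [5]. The first lemma describes one update.

**Lemma 2.1.** *Let $P$ be a distribution with finite support in $\mathbb R^r$, $r<p$, and let $k\ge1$ be an integer. From $P$, $k$ and $K$ one can construct a family $\mathcal L(P)$ of at most $(2p)^{4K^8k}$ sets, and a function $\varphi(u,z)\in[1/K,1]$, such that the following hold for every positive definite $\Gamma$ and $z\sim\mathcal N_r(0,\Gamma)$.*

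*(i) If $u\sim P$ is independent of $z$ and $\mathrm E\|u\|_\Gamma^2\le K^2k$, then*
$$\mathrm E\big[\varphi(u,z)\,1\{\operatorname{supp}u\notin\mathcal L(P)\}\big]\le6/K.$$

*(ii) If $u$ is a fixed atom of $P$ with $\gamma_l|u_l|\ge1/2$ for all $l\in\operatorname{supp}u$, then $\mathrm E[1/\varphi(u,z)]\le3$.*

*Proof.* Let $u\sim P$, let $s_l=\operatorname{sign}(u_l)\in\{-1,0,1\}$, and let $\mathcal F_l$ be generated by $s_1,\dots,s_l$. Define

$$\pi_l(b)=\Pr[s_l=b\mid\mathcal F_{l-1}],\qquad m_l(b)=\mathrm E[u\mid\mathcal F_{l-1},s_l=b],\qquad w_l=1\{s_l\ne0\}\,(1-\pi_l(s_l)),$$

where $m_l(b)$ is needed only if $\pi_l(b)>0$. Put $M=K^7k$. Let $l_*$ be the first $l$ with $w_1+\dots+w_l\ge M$, or $l_*=r$ if there is none. Then $\{l\le l_*\}\in\mathcal F_{l-1}$ and $W\equiv\sum_{l\le l_*}w_l\le2M$. Call $u$ *long* if $W\ge M$.

Call $l$ a *surprise* if $s_l$ is not the most probable value under $\pi_l$, with ties broken by a fixed rule. Let $\mathcal L(P)$ consist of the supports of the atoms having at most $4MK$ surprises. A sign sequence is determined by the positions and values of its surprises, so $|\mathcal L(P)|\le(2r+1)^{4MK}$, as required. Moreover,

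$$\mathrm E[w_l\mid\mathcal F_{l-1}]\ge\sum_{b<b'}\pi_l(b)\pi_l(b')=\tfrac12\Big(1-\sum_b\pi_l(b)^2\Big)\ge\tfrac12\Big(1-\max_b\pi_l(b)\Big).$$

Thus the expected number of surprises up to $l_*$ is at most $2\mathrm EW\le4M$. If $u$ is not long then $l_*=r$, so Markov's inequality gives

$$\Pr[u\text{ is not long},\ \operatorname{supp}u\notin\mathcal L(P)]\le1/K.\tag{2.5}$$

Set $\varphi=1$ when $u$ is not long. When $u$ is long, draw a pair $(l,b)$ with $l\le l_*$, $s_l\ne0$ and $b\ne s_l$, giving it probability $\pi_l(b)/W$. Put

$$R=|u_l|\big/\big|[m_l(s_l)]_l\big|,\qquad\Delta=m_l(s_l)-m_l(b).$$

Say that a *hit* occurs if $R|\Delta^tz|\le1/K$. Let $\varphi(u,z)$ be the average over $(l,b)$ of $K^{-1\{\text{hit}\}}$.

On $\{s_l\ne0\}$ we have $\mathrm E[\,|u_l|\mid\mathcal F_l]=|[m_l(s_l)]_l|$. Since $1\{l\le l_*\}w_l$ is $\mathcal F_l$-measurable,

$$\mathrm E[R\,1\{\text{long}\}]\le\mathrm EW/M\le2.$$

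Under the hypothesis of (i), orthogonality of martingale increments gives

$$\mathrm E\big[\|\Delta\|_\Gamma^21\{\text{long}\}\big]\le\frac1M\sum_l\mathrm E\sum_b\pi_l(b)\|m_l(s_l)-m_l(b)\|_\Gamma^2=\frac2M\sum_l\mathrm E\big\|\mathrm E[u|\mathcal F_l]-\mathrm E[u|\mathcal F_{l-1}]\big\|_\Gamma^2\le\frac2{K^5}.$$

A long $u$ escapes a hit only if $R>K$ or $|\Delta^tz|>K^{-2}$. By Markov's inequality, the probability that $u$ is long and escapes is at most $4/K$. Hits contribute at most $1/K$ to the expectation in (i), and adding (2.5) proves (i).

For (ii) we may assume that $u$ is long. The $l$-th coordinate of $m_l(b)$ is zero or has sign opposite to $s_l$, so $R|\Delta_l|\ge|u_l|$. By (2.3), $R\Delta^tz$ has standard deviation at least $1/2$. A hit therefore has probability at most $2/K$, and Jensen's inequality gives $\mathrm E[1/\varphi]\le1+K\cdot2/K=3$. ∎

**Lemma 2.2.** *Let $Z$ be a $2\nu\times r$ matrix, $r<p$, with independent $\mathcal N_r(0,\Gamma)$ rows. From $Z$, without knowing $\Gamma$, one can assign a rank $k(F)\in\{1,\dots,q\}$ to every $F\subseteq\{1,\dots,r\}$ with $|F|\le q$, so that $k(\emptyset)=1$ and*

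$$\#\{F:k(F)=k\}\le2T(2p)^{4K^8k}.\tag{2.6}$$

*Except with probability $(Kp)^{Cq}K^{-T/4}$, every $v$ with $|\operatorname{supp}v|\le q$ and $\gamma_l|v_l|\ge1$ on its support satisfies*

$$k(\operatorname{supp}v)\le1+|Zv|^2/\nu.\tag{2.7}$$

*Proof.* Let $Z_1$ consist of the first $\nu$ rows of $Z$, and let $z_1,\dots,z_T$ be the next $T$ rows. Let $\mathcal A$ be the event that

$$|Z_1v|\ge\sqrt\nu\,\|v\|_\Gamma/K\qquad\text{whenever }|\operatorname{supp}v|\le q.$$

Fix a support and consider its unit sphere in the norm $\|\cdot\|_\Gamma$. Take a $1/2$-net with at most $5^q$ points and a $K^{-2}$-net with at most $(3K^2)^q$ points. Suppose that $|Z_1v|\le K\sqrt\nu/2$ on the first net and $|Z_1v|\ge2\sqrt\nu/K$ on the second. Then on the whole sphere $|Z_1v|\le K\sqrt\nu$, and consequently $|Z_1v|\ge\sqrt\nu/K$. By (2.2), each net inequality fails with probability at most $K^{-\nu/2}$. Hence

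$$\Pr[\mathcal A^c]\le2p^q(3K^2)^qK^{-\nu/2}.\tag{2.8}$$

Fix $k<q$. For $l\in F$, let $\sqrt\nu\,g_l(F)$ be the distance from column $l$ of $Z_1$ to the span of the other columns of $Z_1$ indexed by $F$. Consider the nonzero vectors $v$, with support $F$ of size at most $q$, such that

$$|Z_1v|^2\le k\nu,\qquad K|v_l|g_l(F)\ge1\quad(l\in F).\tag{2.9}$$

These also satisfy $|v_l|g_l(F)\le\sqrt k$. Classify them by $F$ and by the integers $\lfloor\log_2(K|v_l|g_l(F))\rfloor$, $l\in F$. There are at most $N_0\equiv(Kp^2)^q$ classes. Choose one representative from each class, as a function of $Z_1$.

Give each representative weight one. In round $t=1,\dots,T$, stop if all weights vanish, and otherwise let $P_t$ be proportional to the weights. Add $\mathcal L(P_t)$ to a list $\mathcal L_k$. Set to zero the weight of each representative whose support lies in $\mathcal L(P_t)$. Multiply every other positive weight by the factor $\varphi(u,z_t)$ constructed from $P_t$.

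Finally, add $\emptyset$ to $\mathcal L_1$, let $\mathcal L_q$ contain all sets of size at most $q$, and put $k(F)=\min\{k:F\in\mathcal L_k\}$. This gives (2.6).

Condition on a value of $Z_1$ in $\mathcal A$. Every representative then has $\|u\|_\Gamma^2\le K^2k$. By Lemma 2.1(i), the expected final total weight is at most $N_0(6/K)^T$. So this total is less than $K^{-T/2}$, except with probability $N_0(6/\sqrt K)^T$.

Call a representative *good* if $\gamma_l|u_l|\ge1/2$ on its support. By Lemma 2.1(ii), applied to the reciprocal weight, a given good representative remains unlisted and ends with weight less than $K^{-T/2}$ with probability at most $(3/\sqrt K)^T$. Therefore $\mathcal L_k$ contains the supports of all good representatives, except with probability $2N_0K^{-T/4}$. Summing over $k$ and adding (2.8) gives the stated exceptional probability.

Now let $v$ be as in the statement, and put $k=1+\lfloor|Zv|^2/\nu\rfloor$. If $v=0$ or $k\ge q$, then (2.7) is immediate. Otherwise, $\mathcal A$ and (2.3) give $g_l(F)\ge\gamma_l/K$, so $v$ satisfies (2.9). Its representative has the same support and has $|u_l|\ge|v_l|/2$. It is therefore good, and (2.7) follows. ∎

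We can now define the confidence region. Fix $i$ and $S\subseteq V\setminus\{i\}$ with $|S|\le D$. As a function of $X_S$, choose an $n\times2\nu$ matrix $O$ with orthonormal columns orthogonal to $\langle X_S\rangle$. Apply Lemma 2.2 to

$$Z=O^tX_{V\setminus(S\cup\{i\})},$$

and call the resulting rank $k_{i,S}$. It does not depend on $X_i$. The rows of $Z$ are independent centered normal vectors, and $\Gamma$ is the conditional covariance matrix of $Y_{V\setminus(S\cup\{i\})}$ given $Y_S$. In particular,

$$\gamma_l\ge\tau_l,\qquad|Zv|\le\operatorname{dist}(Xv,\langle X_S\rangle),\tag{2.10}$$

where $v$ is extended by zeroes.

Let $\mathcal C\equiv\mathcal C(X)$ be the set of all $\Sigma\in\mathcal M$ that satisfy the three conditions below. They are required for every $i$, with $S$ the neighborhood of $i$ in $G(\Sigma)$, and for every $S'\subseteq V\setminus\{i\}$ with $|S'|\le D$ and $|S\triangle S'|\le q$. We write $U=S\cup S'$.

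**(a)** For all $l\in U$, $\operatorname{dist}(X_l,\langle X_{U\setminus\{l\}}\rangle)\ge\tau_l\sqrt\nu/K$. In addition,
$$\tau_i/K\le\operatorname{dist}(X_i,\langle X_U\rangle)\big/\sqrt{n-|U|}\le K\tau_i.$$

**(b)** If $v$ has support $F\subseteq V\setminus(S'\cup\{i\})$, with $|F|\le q$ and $\tau_l|v_l|\ge1$ on $F$, then
$$k_{i,S'}(F)\le1+\operatorname{dist}(Xv,\langle X_{S'}\rangle)^2/\nu.$$

**(c)** For nonempty $J\subseteq U$, let $\Pi_J$ be the projection onto the orthogonal complement of $\langle X_{U\setminus J}\rangle$ in $\langle X_U\rangle$. Then
$$|\Pi_Je_i|^2\le K^9\tau_i^2\,\{|J|+k_{i,S}(S'\setminus S)\}\,L.$$

The selected graph $\hat G$ is the graph of any member of $\mathcal C$, or the empty graph if $\mathcal C=\emptyset$. All choices above can be made semialgebraically in $X$, so $\hat G$ is measurable. Its error rate is governed by the next two lemmas.

**Lemma 2.3.** *Under (2.4), $\Pr_\Sigma[\Sigma\in\mathcal C]\ge1-\alpha$ for every $\Sigma\in\mathcal M$.*

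*Proof.* There are at most $p^{q+1}$ pairs $(i,S')$, and $n-|U|\ge2\nu-q\ge\nu$. In (a), the first squared distance is a $\chi^2_{n-|U|+1}$ variable multiplied by a conditional variance that is at least $\tau_l^2$. The second is distributed as $\tau_i^2\chi^2_{n-|U|}$. By (2.2), each inequality in (a) fails with probability at most $K^{-\nu/2}$.

Condition (b) is covered by Lemma 2.2 and (2.10). Thus (a) or (b) fails with probability at most $(Kp)^{C_0q}K^{-T/4}$, for some $C_0\ge1$ and all $K\ge6^4$. With $C_1=4C_0$, this is at most $e^{-L}\le\alpha/2$.

For (c), condition on $X_{V\setminus\{i\}}$. The ranks and projections are then fixed, and $|\Pi_Je_i|^2/\tau_i^2\sim\chi^2_{|J|}$. The inequality depends on $S'$ only through $S'\setminus S$. By (2.2) and (2.6), it fails for some $i$, $S'$ and $J$ with probability at most

$$p\sum_{j,k\ge1}2T(2p)^{4K^8k}\,p^j\,2^{j/2}\,e^{-K^9(j+k)L/4}.$$

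Since $\log T\le C_2L$, we can choose $K_0$ so large that this is at most $p\sum_{j,k\ge1}e^{-(j+k)L}\le\alpha/2$. ∎

**Lemma 2.4.** *Under (2.4), all members of $\mathcal C$ have the same graph.*

*Proof.* Suppose that $\Sigma,\Sigma'\in\mathcal C$ have different graphs. Quantities belonging to $\Sigma'$ carry a prime. Let $V_0$ be the set of vertices at which the two neighborhoods differ. Every edge in the symmetric difference of the graphs lies within $V_0$, and each graph has at most $\delta|V_0|$ edges there. Hence some vertex $i$ has neighborhoods $S,S'$ with

$$1\le|S\triangle S'|\le q.$$

Put

$$U=S\cup S',\qquad\tau=\min\{\tau_i,\tau_i'\},\qquad\lambda=\frac{\kappa^2\tau^2\nu}{4K^2},\qquad x=e_i-e_i'=\sum_{l\in U}(\beta'^{\,i}_l-\beta^i_l)X_l.$$

By (a), $\max\{\tau_i,\tau_i'\}\le K^2\tau$.

For $l\in U$, write the residual of $X_l$ on $X_{U\setminus\{l\}}$ as $g_la_l$, with $g_l>0$ and $|a_l|=1$. Then $a_l^tX_Uc=g_lc_l$ for every $c\in\mathbb R^U$, and $\Pi_J$ projects onto the span of $\{a_l:l\in J\}$. For $l\in S\triangle S'$, exactly one of $\beta^i_l,\beta'^{\,i}_l$ is nonzero. Applying (2.1) and (a) to the model in which it is nonzero gives

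$$|a_l^tx|\ge\kappa\tau\sqrt\nu/K=2\sqrt\lambda\qquad(l\in S\triangle S').\tag{2.11}$$

Choose $J\subseteq S\triangle S'$ to maximize $|\Pi_Jx|^2-\lambda|J|$. Write $\Pi_Jx=X_Uc$ and $H=|\Pi_Jx|^2$. By (2.11) the maximum is positive, so

$$1\le|J|\le H/\lambda.\tag{2.12}$$

Adding an index $l$ to $J$ increases $|\Pi_Jx|^2$ by at least $\{a_l^t(x-\Pi_Jx)\}^2$. Maximality therefore gives $|a_l^t(x-\Pi_Jx)|\le\sqrt\lambda$ for all $l\in S\triangle S'$. Together with (2.11), this shows that

$$|c_l|\ge\tfrac12|\beta'^{\,i}_l-\beta^i_l|\qquad(l\in S\triangle S').$$

Let $v$ equal $2c/(\kappa\tau)$ on $S'\setminus S$ and zero elsewhere. Then $\tau_l'|v_l|\ge1$ on $S'\setminus S$, and $\operatorname{dist}(Xv,\langle X_S\rangle)\le2\sqrt H/(\kappa\tau)$. Condition (b) for $\Sigma'$, with the roles of $S$ and $S'$ exchanged, and (2.12) yield

$$k_{i,S}(S'\setminus S)\le1+\frac{4H}{\kappa^2\tau^2\nu}\le\frac{2H}\lambda.$$

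Condition (c) for $\Sigma$ now gives $|\Pi_Je_i|^2\le3K^{13}\tau^2LH/\lambda$. By symmetry, the same bound holds for $e_i'$. Consequently

$$H\le2|\Pi_Je_i|^2+2|\Pi_Je_i'|^2\le\frac{48K^{15}L}{\kappa^2\nu}\,H\le\frac{48}K\,H,$$

which is impossible because $H>0$. ∎

It remains to choose $K$.

**Theorem 2.5.** *For all $1\le\delta\le d\le p-1$, $0<\kappa<1$ and $0<\alpha\le1/4$,*

$$n^*\le D+C\Big\{\frac1{\kappa^2}+\frac\delta{\log(2+\delta\kappa^2)}\Big\}\log\frac p\alpha.\tag{2.13}$$

*Proof.* By Lemmas 2.3 and 2.4, condition (2.4) implies (1.2). Put $t=\delta\kappa^2$ and $K=\max\{K_0,\lceil t^{1/32}\rceil\}$. Then

$$K^{16}\le C\{1+t/\log(2+t)\},\qquad\log(2+t)\le C\log K,\qquad\log(2+t)\le L.$$

Both terms on the right of (2.4) are therefore at most $C\{\kappa^{-2}+\delta/\log(2+t)\}L$. ∎

## 3. A FAMILY OF HARD EXAMPLES

A regression on $m$ variables with unrestricted coefficients uses up $m$ observations before it says anything about its error covariance. However, its concentration graph generally contains a clique on the $m$ regressors, and its edges may be very weak. We now reproduce such a regression within $\mathcal M$, with $m$ close to $d$.

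Copying a variable along a path is a standard way to reduce degrees. The alternatives hidden behind the regression are planted cliques, as in [11].

Let $\kappa\le1/4$, and let $h\ge2$ be a power of two. Let $b\ge2$, $k\ge1$ and $1\le a\le N$ be integers, and put $m=k(b-1)$. Assume that

$$b+h-1\le\delta,\qquad ha\le\delta,\qquad kb+ha\le d,\qquad2dN+2d^2\le p,\tag{3.1}$$

$$h\lceil k/(h-1)\rceil\,\kappa^2(1+4\kappa)<1.\tag{3.2}$$

**Proposition 3.1.** *Under these assumptions, with $\zeta=2\kappa ha$ and $\alpha\le1/4$,*

$$n^*+1\ge m+\frac{\log\big\{\binom Na/\alpha\big\}}{2\min\{\zeta^2,\log(1+\zeta)\}}.\tag{3.3}$$

*Proof.* **The variables.** Let $I=\{1,\dots,k\}\times\{1,\dots,b-1\}$, so that $|I|=m$. We use four kinds of variables.

- Each group $g=1,\dots,N$ has a vector $x_g\in\mathbb R^h$ of *hubs*.
- Each group also has $k$ *blocks* $(y_{g,t,1},\dots,y_{g,t,b})$, $t=1,\dots,k$. For $u=(t,j)\in I$ we write $y_{g,u}=y_{g,t,j}$.
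- Each $u\in I$ has a *path*, whose vertices, in some fixed order, are $c_{u,g}$ for $g=1,\dots,N$ and $c_{u,u'}$ for $u'\in I\setminus\{u\}$. Its first vertex is also called $z_u$.
- Each unordered pair of distinct $u,u'\in I$ has one more variable $o_{uu'}$.

There are at most $2dN+2d^2$ of these. The remaining coordinates of $Y$ are independent standard normal variables.

Call the following linear forms *links*: the differences of consecutive vertices on a path, the differences $y_{g,u}-c_{u,g}$, and the sums $c_{u,u'}+c_{u',u}+o_{uu'}$. For $\eta>0$, let $\xi_e$ be the link $e$ divided by $\eta$, and let

$$\xi_{g,t}=\eta^{-1}\sum_{j=1}^by_{g,t,j}.$$

Then $(x,z,\xi)$ is a linear coordinate system. Indeed, these coordinates determine in turn the paths, the $y_{g,u}$, the last variable of each block, and the $o_{uu'}$.

**The distributions.** Put $s_g=h^{-1/2}\mathbf 1^tx_g$, and let $x_g^\perp$ be the component of $x_g$ orthogonal to $\mathbf 1$. Let $w_1,\dots,w_k\in\{-1,1\}^h$ run cyclically through the $h-1$ nonconstant rows of the Sylvester–Hadamard matrix of order $h$. These rows are orthogonal to $\mathbf 1$ and to one another. The matrix with rows $w_t$ therefore has squared operator norm $h\lceil k/(h-1)\rceil$.

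Let $A\subseteq\{1,\dots,N\}$ have size $0$ or $a$, and let $B$ be any $N\times m$ matrix. Set

$$\omega=4\kappa^2,\qquad\theta=\kappa\sqrt{1+4\kappa},\qquad\Omega_A=I_N+2\kappa h\,\mathbf 1_A\mathbf 1_A^t,$$

and define

$$Q=\sum_g\Big\{|x_g^\perp|^2+\sum_t\big(\xi_{g,t}^2+2\theta\,\xi_{g,t}\,\langle w_t,x_g\rangle\big)\Big\}+\omega\sum_e\xi_e^2+|z|^2+(s-Bz)^t\Omega_A(s-Bz).\tag{3.4}$$

By (3.2), $Q$ is positive definite. In the coordinates $(x,z,\xi)$ it does not involve $\eta$. Under the density proportional to $e^{-Q/2}$,

$$z\sim\mathcal N_m(0,I),\qquad s\mid z\sim\mathcal N_N(Bz,\Omega_A^{-1}),\tag{3.5}$$

while $(x^\perp,\xi)$ is independent of $(z,s)$ and has a law not depending on $(A,B)$.

Expand the last term of (3.4). In it, replace each product $s_gz_u$ by $s_gy_{g,u}$, and each product $z_uz_{u'}$ with $u\ne u'$ by $c_{u,u'}c_{u',u}$. Call the resulting form $Q_\eta$.

Each substituted variable differs from the corresponding $z_u$ by $\eta$ times a signed sum of the $\xi_e$. So, for fixed $(A,B)$, we have $Q_\eta\to Q$ in the coordinates $(x,z,\xi)$ as $\eta\to0$. Thus $Q_\eta$ is eventually positive definite, and the corresponding law of $(x,z,\xi)$ converges in total variation to the one just described.

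**Membership in $\mathcal M$.** Write $Q_\eta$ in the original variables. The terms involving $B$ have coefficients of order one. Off the diagonal, they occur only on pairs that already have a coefficient of order $\eta^{-1}$ or $\eta^{-2}$. The part involving only hubs is

$$\sum_g|x_g|^2+2\kappa\Big(\sum_{g\in A}\mathbf 1^tx_g\Big)^2.$$

A path vertex lies in at most three links, and a block vertex in at most one. For small $\eta$, the edges are therefore exactly those in Table 1.

TABLE 1. Edges of $Q_\eta$, with lower bounds for the limit of $|\rho^{ij}|$ as $\eta\to0$.

| Pair of vertices | Lower bound |
|---|---|
| two hubs from groups in $A$ | $2\kappa/(1+2\kappa)$ |
| a hub and a block vertex of the same group | $\theta/\sqrt{(1+2\kappa)(1+\omega)}$ |
| two vertices of one block | $1/(1+\omega)$ |
| $y_{g,u}$ and $c_{u,g}$ | $\sqrt{\omega/\{3(1+\omega)\}}$ |
| any other pair in a common link | $1/3$ |

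Each entry exceeds $\kappa$ when $\kappa\le1/4$. For the second, note that $(1+2\kappa)(1+4\kappa^2)<1+4\kappa$. The graph $G_A$ so obtained does not depend on $B$, and distinct sets $A$ give distinct graphs.

Hubs have degree at most $kb+ha-1$, block vertices at most $b+h$, and all other vertices at most $4$. By (3.1), these are at most $d$. Now delete the $o_{uu'}$, then the paths, then the blocks, and then the hubs. The degrees at deletion are at most $2$, $3$, $b+h-1$ and $ha-1$, respectively, so $G_A$ is $\delta$-degenerate. Hence $Q_\eta$ defines a member of $\mathcal M$ for all sufficiently small $\eta$.

**The testing bound.** Suppose that $\hat G$ satisfies (1.2) with $n_1=n+1$ observations. Give the entries of $B$ independent $\mathcal N(0,M^2)$ priors. Let $P_A$ be the resulting mixture law of $n_1$ observations of $(x,z,\xi)$ under $Q$.

For each $\eta$, the change of coordinates is known, so $\hat G$ defines a rule based on $(x,z,\xi)$. By the convergence in total variation and Fatou's lemma,

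$$P_A[\hat G=G_A]\ge1-\alpha-o(1)\qquad(\eta\to0)$$

for every $A$, including $A=\emptyset$. Some $A$ of size $a$ must then have $P_\emptyset[\hat G=G_A]\le(\alpha+o(1))/\binom Na$.

By symmetry, the Kullback–Leibler divergence $\mathrm{KL}(P_A\|P_\emptyset)$ is the same for all $A$ of size $a$. Apply the data-processing inequality to the event $\{\hat G=G_A\}$ and let $\eta\to0$. Since $\alpha\le1/4$, this gives

$$\mathrm{KL}(P_A\|P_\emptyset)\ge(1-\alpha)\log\Big\{\binom Na\Big/\alpha\Big\}-\log2\ge\frac14\log\Big\{\binom Na\Big/\alpha\Big\}.\tag{3.6}$$

To compute the divergence, condition on the $n_1\times m$ matrix of observations of $z$, and rotate the sample by its left singular vectors. By (3.5), the rotated observations of $s$ are independent, with laws

$$\mathcal N_N(0,\ \Omega_A^{-1}+M^2\lambda_j^2I),\qquad j=1,\dots,n_1.$$

Here the $\lambda_j$ are the singular values, padded with zeroes. Almost surely, exactly $\min\{n_1,m\}$ of them are positive.

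Each zero contributes

$$\tfrac12\{\log(1+\zeta)-\zeta/(1+\zeta)\}\le\tfrac12\min\{\zeta^2,\log(1+\zeta)\}$$

to the divergence. Each positive $\lambda_j$ contributes no more than this, and its contribution tends to zero as $M\to\infty$. By bounded convergence and (3.6),

$$\tfrac12(n_1-m)_+\min\{\zeta^2,\log(1+\zeta)\}\ge\tfrac14\log\Big\{\binom Na\Big/\alpha\Big\}.$$

The right side is positive, so (3.3) follows. ∎

## 4. CHOOSING THE SAMPLE SIZE—LOWER BOUNDS AND THRESHOLDS

The number $h$ of hubs in a group controls how close $m$ can be to $\delta/\kappa^2$. A large constant $h$ gives the following converse to Theorem 2.5.

**Theorem 4.1.** *For each $\varepsilon\in(0,1)$ there is an integer $h\ge4$ with the following property. If*

$$\delta\ge h^2,\qquad\kappa\le1/h,\qquad\delta\le d\le(1-\varepsilon)\delta/\kappa^2,\qquad p\ge d^3,\qquad\alpha\le1/4,\tag{4.1}$$

*then*

$$n^*\ge d+\frac1{48h^2}\Big\{\frac{\log(p/\alpha)}{\kappa^2}+\frac{\delta\log p}{\log\delta}\Big\}-\frac1{\kappa^2}-2\delta.\tag{4.2}$$

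*Proof.* Choose a power of two $h\ge4$ so large that

$$\{(1-\varepsilon)(1-1/h)^{-2}+1/h\}(1+4/h)<1.\tag{4.3}$$

Let $a$ be either $1$ or $\lfloor\delta/(2h)\rfloor$, and put

$$b=\min\{\delta-h,\lfloor d/2\rfloor\},\qquad k=\lfloor(d-ha)/b\rfloor,\qquad N=\lfloor p/(4d)\rfloor.$$

Then $b\ge2$, $k\ge1$, and (3.1) holds. Also $N/a\ge hp/(4d\delta)\ge p^{1/3}$, so $\binom Na\ge p^{a/3}$.

If $b=\lfloor d/2\rfloor$, then $k=1$. Otherwise $k\le d/(\delta-h)$. In both cases (4.1) gives $k\le(1-\varepsilon)\kappa^{-2}/(1-1/h)$. Since

$$h\lceil k/(h-1)\rceil\le k/(1-1/h)+h,$$

condition (3.2) follows from (4.3). In particular $k<\kappa^{-2}$, and so

$$m-1\ge d-ha-b-k\ge d-2\delta-\kappa^{-2}.$$

For $a=1$ we have $\zeta=2\kappa h$, and the last term of (3.3) is at least $L/(24h^2\kappa^2)$. For $a=\lfloor\delta/(2h)\rfloor\ge\delta/(4h)$ we have $1+\zeta\le\delta$, and that term is at least $\delta\log p/(24h\log\delta)$. Averaging the two resulting bounds gives (4.2). ∎

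The bounds (2.13) and (4.2) have the same leading term. This yields the threshold (1.4).

**Theorem 4.2.** *Along any sequence of parameter values with $\alpha\le1/4$, $p\ge D^3$ and $(\kappa^{-2}+\delta)\log(p/\alpha)=o(D)$,*

$$n^*/D\to1.$$

*Proof.* Theorem 2.5 gives $n^*\le(1+o(1))D$. Because $D\le\delta/\kappa^2$, the hypothesis forces $\delta\to\infty$, $\kappa\to0$ and $D/\delta\to\infty$.

Fix $\varepsilon$ and replace $d$ by $\lfloor(1-\varepsilon)D\rfloor$. This shrinks $\mathcal M$, and (4.1) eventually holds. By (4.2), $n^*\ge(1-\varepsilon-o(1))D$. Now let $\varepsilon\to0$. ∎

When $p$ is at least a larger power of $d$, the two bounds also identify the order of the excess $n^*-d$ in two regimes.

**Theorem 4.3.** *Assume (4.1) and $p\ge d^{192h^2}$. Then, with implied constants depending only on $\varepsilon$,*

$$n^*-d\asymp\begin{cases}\kappa^{-2}\log(p/\alpha)&\text{if }\delta\kappa^2\le1,\\[2pt] \delta\log p/\log\delta&\text{if }\delta\kappa^2\ge\delta^\varepsilon\text{ and }\alpha\ge1/p.\end{cases}\tag{4.4}$$

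*Proof.* The assumption on $p$ makes the two subtracted terms in (4.2) together at most half of the term preceding them. This gives both lower bounds.

For the upper bounds, use (2.13) with $D=d$. In the first case $\delta\le\kappa^{-2}$. In the second case $L\le2\log p$, $\log(2+\delta\kappa^2)\ge\varepsilon\log\delta$, and $\kappa^{-2}\le\delta^{1-\varepsilon}\le\delta/(\varepsilon\log\delta)$. ∎

**Example 4.4.** Fix $\alpha\le1/4$. Let $\delta=\kappa^{-2}=t\to\infty$ and $p=\lceil e^{\sqrt t}\rceil$, with no degree bound. Then $D=t^2$ for large $t$, and Theorem 4.2 gives

$$n^*=(1+o(1))t^2.$$

The requirement (1.1) exceeds $e^{\sqrt t}$. The bound of [6], applied with degree $t^2$, has order $t^{7/2}$. Moreover, no guarantee that measures sparsity only by the maximum degree can reach the correct order. By [11], any such guarantee must be at least of order $t^{5/2}/\log t$.

## 5. USING PRIOR INFORMATION ABOUT EDGES

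Suppose that some edges are known to be present, as in [2, §5]. They may form a dense graph. Assume only that the true graph has maximum degree at most $d$, that its *remaining* edges form a $\delta$-degenerate graph, and that $|\rho^{ij}|\ge\kappa$ on those remaining edges.

The sample size on the right of (2.13), with $D$ replaced by $d$, is still sufficient. To see this, define $\mathcal C$ within the new class. Lemma 2.3 uses only the degree bound. In Lemma 2.4, degeneracy and edge strength are used only for edges in the symmetric difference of two graphs, and no known edge lies there. Both proofs therefore apply unchanged.

The leading term is thus the bound on the true degree. In [2, (5.10)], it is the size of a neighborhood in the graph of all edges that have not been ruled out.

## 6. CONCLUDING REMARKS

In the range of Theorem 4.2, the worst case for model selection costs asymptotically one observation for each possible neighbor of a hub. This holds even though the graph can be dismantled by repeatedly removing vertices of much smaller degree. Under the conditions of Theorem 4.3, the order of the additional cost does not depend on the hub degree.

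The results have several limitations. The lower bounds require $p\ge d^3$ and use very ill-conditioned matrices, so smaller samples may suffice when $p$ is smaller or the eigenvalues are bounded. For $1\ll\delta\kappa^2=\delta^{o(1)}$ and fixed $\alpha$, our bounds on $n^*-d$ can differ by an unbounded factor, of order at most $\log\delta$. We have not closed this gap, which does not affect Theorem 4.2.

The procedure of Section 2 takes $\delta$, $d$ and $\kappa$ as inputs, and we make no claim that it can be computed efficiently. Its error guarantee assumes the lower bound $\kappa$, whereas SIN controls incorrect edge inclusion without one. For dense graphs, (1.1) can be smaller than (2.13).
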